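# The Critical Length for Interrupting Expected-Length Options, and a Hyperbolic Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact option models, it never hurts to abandon a running option for one that looks better. We determine what remains of this guarantee under the Expected-Length Model (ELM), which discounts an option of mean length μ by $\gamma^\mu$. Consider Markov options of mean length at most $L\ge2$, and let $\lambda=\ln(1/\gamma)$. In goal-reaching tasks there is an exact critical length $L_c\approx\sqrt{8/\lambda}$. Below it, an interrupting agent that ELM promises value $W$ earns at least $W^{L_c/(L_c-L)}$, and this exponent is sharp. Above it, the agent can earn nothing.

We then replace $\gamma^\mu$ by a generalized hyperbolic function of μ, tuned to γ and $L$. If $V^*$ is the best value achievable without interruption, the interrupting agent now earns at least $(V^*)^\rho$ in every goal-reaching task, where $\rho=(\sqrt{1+\lambda L}+\sqrt{\lambda L})^2$. This exponent is asymptotically the best for any function of μ as $L\to\infty$ with $\lambda L$ bounded. With arbitrary nonnegative rewards, the repaired model loses at most $3\sqrt{\lambda L}\,\mathrm{VMAX}$.

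## 1 Introduction

Options let an agent plan in long steps without having to finish every step it starts. The interruption theorem of Sutton *et al.* [1999] says that switching whenever another option has a higher value can only improve a plan. The theorem assumes exact values, such as those of the Multi-Time Model (MTM).

Abel *et al.* [2019] propose a simpler model, ELM, which keeps only an option's exit distribution, mean total reward and mean length. They bound its value error in stochastic shortest path problems when options run to completion. They leave its combination with interruption to future work, and they suggest that some model close to ELM should work for more general rewards.

This paper shows how far the first extension can go and gives a model that achieves both. ELM tolerates interruption only for options shorter than about the *square root* of the horizon $1/\lambda$ (Theorem 1). At $\gamma=0.99$, the discount in the experiments of Abel *et al.*, the limit lies between 28 and 29 steps. Just past it, an agent in a deterministic MDP can postpone the goal forever.

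The limit can be passed without storing more statistics. A hyperbolic discount on the mean length makes the loss vanish whenever options are short compared with the horizon itself, for any nonnegative rewards (Theorem 2). Lower bounds that hold for all discount curves at once show that this repair is essentially the best of its kind (Theorem 3).

## 2 Background

Fix $\gamma\in(0,1)$ and write $\lambda=\ln(1/\gamma)$.

**Definition 1** (Task): *A task is a finite MDP with a finite set of Markov options. Step rewards $r_t$ are nonnegative, and each terminal state has a payoff $b\ge0$. An episode ending at time $T\le\infty$ returns $\sum_{t=1}^T\gamma^{t-1}r_t+\gamma^Tb(s_T)$. Every option can start at every nonterminal state and stops at terminal states. In a* goal task*, step rewards are zero and payoffs lie in $[0,1]$.*

A fractional payoff can be read as the probability that the last step enters a goal state rather than a failure state. We write VMAX for an upper bound on the expected return of any behavior from any state.

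A call of option $o$ from $s$ has a length $K\ge1$, an exit state $S'$, a total reward $R$ and a discounted reward $R_\gamma\le R$. Let $\mu(s,o)=\mathbb E[K]$. The best value achievable by running options to completion solves the MTM equation

$$V^*(s)=\max_o\mathbb E\big[R_\gamma+\gamma^KV^*(S')\mid s,o\big],$$

with $V^*=b$ at terminal states.

**Definition 2** (Expected-length models): *A* curve *is a function $f:\{0\}\cup[1,\infty)\to(0,1]$ with $f(0)=1$ and $f<1$ elsewhere. Its model values solve*

$$Q(s,o)=f(\mu(s,o))\,\mathbb E[R+W(S')\mid s,o],\qquad W(s)=\max_oQ(s,o),\tag{1}$$

*with $W=b$ at terminal states. ELM is the curve $f(\mu)=\gamma^\mu$.*

The operator in (1) is a monotone contraction, so the solution is unique.

**Definition 3** (Interrupting agent): *At every time-step, an interrupting agent follows an option that maximizes $Q(s,\cdot)$ at the current state, breaking ties in any way. We write $V$ for its true value.*

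If $Q$ and $W$ came from MTM, the interruption theorem would give $V\ge W=V^*$.

## 3 Interrupting Expected-Length Options

### 3.1 Main Idea

Run an option for one step, and let $m$ be its expected remaining length, with $m=0$ if it has stopped. Before the step, the model discounts the outcome by $f(1+\mathbb Em)$. Afterwards it discounts by $f(m)$. The step has in effect been charged the random discount

$$Z=\frac{f(1+\mathbb Em)}{f(m)}\tag{2}$$

in place of γ.

Under ELM, $\mathbb EZ\approx1-\lambda+\lambda^2\mathrm{Var}(m)/2$. The variance can be $L^2/4$, so $\mathbb EZ$ can exceed one once $L^2$ passes about $8/\lambda$. Delay then appears profitable. An agent that finishes its options pays for this illusion about once per call. An interrupting agent can pay for it at every step.

### 3.2 Intuition

**Example 1.** *Let $\gamma=0.99$. From each of two adjacent states $s_0,s_1$, a one-way path of 30 steps leads to a goal with payoff 1. Option $o_i$ crosses from $s_i$ to $s_{1-i}$, where it terminates with probability $1/2$. From $s_{1-i}$ it takes the path. On a path, both options move forward without terminating.*

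Taking the path is worth $\gamma^{30}\approx0.7397$, in truth and under ELM. Crossing has mean length 16, so ELM values it at the solution of $W=\gamma^{16}(W+1)/2$, which is $W\approx0.7413$. ELM therefore prefers to cross.

Without interruption this mistake is minor, and the agent earns about $0.725$. An interrupting agent crosses, finds that crossing back looks better than taking the path, and switches. It does so forever and earns $0$.

### 3.3 A Hyperbolic Curve

Our analysis shows that the loss from interruption is governed by a moment $\mathbb E[Z^{1/\theta}]$. If $f^{-1/\theta}$ is affine, this moment does not depend on the spread of $m$. That observation leads to the following curve.

**Definition 4** (Hyperbolic model): *Given γ and $L$, let*

$$f_{\rm hyp}(\mu)=\Big(1+\frac{\alpha\mu}{L}\Big)^{-\alpha},\qquad\text{where }\alpha=\sqrt{\frac{\lambda L}{1+\lambda L}}.$$

In Example 1, with $L=30$, this model values the path at $0.828$ and crossing at $0.819$. The agent goes straight to the goal.

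### 3.4 Analysis

We make one assumption throughout. Proofs are given in the appendix.

**Assumption 1.** *For some real $L\ge2$, we have $\mu(s,o)\le L$ for all nonterminal $s$ and all $o$.*

Abel *et al.* assume that termination probabilities are at least $\beta_{\min}$, which implies $\mu\le1/\beta_{\min}$.

The first lemma characterizes the power-law guarantees of every curve.

**Lemma 1.** *Fix γ, $L$, a curve $f$ and $\theta\in(0,1)$, and let $p=1/(1-\theta)$. Consider the condition*

$$\mathbb E\big[Z^{1/\theta}\big]\le\gamma^{1/\theta-1}\quad\text{for every finitely supported }m\in\{0\}\cup[1,L]\text{ with }\mathbb Em\le L-1,\tag{3}$$

*where $Z$ is given by (2).*

*(a) If (3) holds, then $V\ge W^p$ in every goal task, and $V\ge W-(p-1)\mathrm{VMAX}$ in every task.*

*(b) If (3) fails, then for every $\kappa>0$ there is a goal task with a state at which every interrupting agent has $V<\kappa W^p$.*

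The second lemma says that the hyperbolic model does not promise too little.

**Lemma 2.** *Under $f_{\rm hyp}$, we have $W\ge(V^*)^{1+\alpha}$ in every goal task, and $W\ge V^*-\alpha\,\mathrm{VMAX}$ in every task.*

To state the result for ELM, let

$$\Gamma(x)=\max_{0\le\eta\le1}e^{-\eta x}(1-\eta+\eta e^x),\qquad x\ge0.$$

This is the ratio of Specht [1960], evaluated at $e^x$. Define the **critical length** $L_c$ by $\Gamma(\lambda L_c)=1/\gamma$.

**Theorem 1.** *The critical length satisfies $\sqrt{8/\lambda}\le L_c<\sqrt{8/\lambda}+2$. Under ELM:*

*(a) If $L<L_c$, then in every goal task*

$$V\ge W^{L_c/(L_c-L)}.$$

*No smaller exponent is valid, even if a constant factor is allowed or $W$ is replaced by $V^*$.*

*(b) If $L>L_c$, there is a goal task with two options and a state at which $V^*\ge\gamma^L$ and $V=0$. For integer $L$, the MDP is deterministic.*

For $\gamma=0.99$ we have $28.2<L_c<28.3$. As $\gamma\to1$ we have $\gamma^{L_c}\to1$, so interruption can turn an almost perfect outcome into the worst one.

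**Remark 1.** *The failure in (b) persists if primitive actions are added, or if all termination probabilities are raised to a small enough $\beta_{\min}>0$. For even $L\ge\sqrt{8/\lambda}+2$, it also occurs for every model that depends only on ELM's statistics and agrees with MTM on fixed-length options in goal tasks.*

A repair that uses the same statistics must therefore misjudge some options whose length is not random at all. The hyperbolic model does so, and it has no critical length.

**Theorem 2.** *Under $f_{\rm hyp}$, for every γ and $L$:*

*(a) In every goal task,*

$$V\ge(V^*)^\rho,\qquad\rho=\frac{1+\alpha}{1-\alpha}=\Big(\sqrt{1+\lambda L}+\sqrt{\lambda L}\Big)^2.$$

*(b) In every task, $V\ge V^*-3\sqrt{\lambda L}\,\mathrm{VMAX}$.*

Suppose that $\gamma\to1$ with $L_c<L=o(1/\lambda)$. Then the worst-case loss $V^*-V$ over goal tasks tends to $1$ under ELM and to $0$ under the hyperbolic model.

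Our last theorem limits what any other curve can do.

**Theorem 3.** *(a) For all $C>0$ and $\delta\in(0,1)$ there is an $L_0$ with the following property. If $L\ge L_0$ and $\lambda L\le C$, there is a goal task with a state at which, for every curve,*

$$V<(V^*)^{1+(1-\delta)(\rho-1)}.$$

*(b) If $L$ is an integer and $\lambda L\le1$, there is a goal task with a state at which, for every curve, $V\le V^*-\sqrt{\lambda L}/200$.*

*Both bounds also hold for an agent that chooses options greedily from $Q$ and never interrupts.*

Thus the hyperbolic curve with interruption attains, asymptotically, the best exponent that any curve attains even without interruption. The tasks that prove the exponents sharp have small values. The losses in Theorems 1(b) and 3(b) are absolute.

**Remark 2.** *These results concern one mean length per state and option, as in Definition 3 of Abel* et al. *Their description of the experiments can also be read as keeping a mean length for each exit state. That larger model satisfies $V\ge W$ in goal tasks. Indeed, Jensen's inequality applied to the first step, conditionally on each exit, gives $Q(s,o)\le\gamma\,\mathbb EW(s')$ for the next state $s'$.*

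## 4 Related Work

The closest work is Abel *et al.* [2019], also presented in Abel [2022]. It analyzes uninterrupted options in stochastic shortest path problems. We know of no earlier bound, upper or lower, for ELM under interruption.

Mankowitz *et al.* [2014] iterate the rule of Sutton *et al.* [1999] and regularize it to favor long options. Harb *et al.* [2018] discourage switching through a deliberation cost. Liu and Jing [2026] extend the improvement guarantee to deep hierarchies. None of these works treats the bias of an expected-length model. Wan *et al.* [2021] use expected lengths in the average-reward setting, where length enters linearly and its mean loses nothing.

General bounds on greedy policies [Singh and Yee, 1994] and on misspecified models [Lobel and Parr, 2024] depend only on the size of the error, which they multiply by up to a horizon. Our results use its structure. In Example 1, the hyperbolic model has the larger value error and the better behavior.

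Harutyunyan *et al.* [2019] also alter the discount in an option model, in order to lengthen the horizon. The family of curves in Definition 4 is due to Loewenstein and Prelec [1992]. Example 1 resembles procrastination by a present-biased planner [Kleinberg and Oren, 2014], with the usual roles reversed: on mean lengths, the exponential curve procrastinates and the hyperbolic curve prevents it.

Our tools are classical. Hölder's inequality as a change of measure, with tightness from exponential tilting, underlies the Rényi-divergence bounds of Atar *et al.* [2015]. Bounds on a Laplace transform in terms of mean residual life, like (6) below, are familiar in reliability theory [Klefsjö, 1983].

## 5 Conclusion

In goal tasks, ELM keeps a guarantee under interruption below the length $L_c\approx\sqrt{8/\lambda}$ and can fail completely above it. The same statistics support interruption up to the scale of the horizon once the discount curve is changed. Our results assume exact statistics and a known bound $L$, and Theorem 3 covers only models of the form (1). It remains open how estimation error moves the critical length, and what exponent is possible for planners that use the exit distribution nonlinearly.

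## References

[Abel, 2022] D. Abel. *A Theory of Abstraction in Reinforcement Learning*. PhD thesis, arXiv:2203.00397.

[Abel *et al.*, 2019] D. Abel, J. Winder, M. desJardins, and M. Littman. The expected-length model of options. In *IJCAI*.

[Atar *et al.*, 2015] R. Atar, K. Chowdhary, and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 3.

[Dembo and Zeitouni, 1998] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer.

[Harb *et al.*, 2018] J. Harb, P.-L. Bacon, M. Klissarov, and D. Precup. When waiting is not an option: Learning options with a deliberation cost. In *AAAI*.

[Harutyunyan *et al.*, 2019] A. Harutyunyan, P. Vrancx, P. Hamel, A. Nowé, and D. Precup. Per-decision option discounting. In *ICML*.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58.

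[Klefsjö, 1983] B. Klefsjö. A useful ageing property based on the Laplace transform. *Journal of Applied Probability*, 20.

[Kleinberg and Oren, 2014] J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *EC*.

[Liu and Jing, 2026] B. Liu and Y. Jing. On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338.

[Lobel and Parr, 2024] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

[Loewenstein and Prelec, 1992] G. Loewenstein and D. Prelec. Anomalies in intertemporal choice: Evidence and an interpretation. *Quarterly Journal of Economics*, 107.

[Mankowitz *et al.*, 2014] D. Mankowitz, T. Mann, and S. Mannor. Time-regularized interrupting options. In *ICML*.

[Singh and Yee, 1994] S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16.

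[Specht, 1960] W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74.

[Sutton *et al.*, 1999] R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112.

[Wan *et al.*, 2021] Y. Wan, A. Naik, and R. Sutton. Average-reward learning and planning with options. In *NeurIPS*.

## Appendix: Proofs

A *corridor of length* $\ell\ge1$ is a route to a terminal state, inside which all options act alike and do not terminate. For integer ℓ it is a path of ℓ steps. Otherwise each step reaches the end with probability $1/\ell$. In both cases it takes ℓ steps on average, and the expected remaining time never exceeds ℓ.

### A.1 Proof of Lemma 1(a)

Let $o$ maximize $Q(s,\cdot)$, and write $h(s,o)=\mathbb E[R+W(S')\mid s,o]$. Run $o$ for one step, receiving $r$ and reaching $s'$. If the option's own termination condition fires, set $(m,h')=(0,W(s'))$. Otherwise set $(m,h')=(\mu(s',o),h(s',o))$. In both cases $f(m)h'\le W(s')$.

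By the Markov property, $\mu(s,o)=1+\mathbb Em$ and $h(s,o)=\mathbb E[r+h']$. In particular, (3) applies to $m$. Using $f\le1$ and then Hölder's inequality,

$$W(s)=f(1+\mathbb Em)\,\mathbb E[r+h']\le\mathbb Er+\mathbb E[ZW(s')]\le\mathbb Er+\big(\gamma\,\mathbb E[W(s')^p]\big)^{1/p}.\tag{4}$$

Every step of an interrupting agent is the first step of such an option, so (4) holds along its trajectory.

In a goal task, (4) gives $W(s)^p\le\gamma\,\mathbb E[W(s')^p]$. Since $W$ is bounded, iterating yields

$$W(s)^p\le\mathbb E[\gamma^Tb(s_T)^p]\le V(s).$$

In a general task, scale so that $\mathrm{VMAX}=1$, and let $\bar W=\max_sW(s)$. For nonnegative $w,a,d$ with $w\le a+d$, convexity gives $w^p\le d^p+pw^{p-1}a$. So (4) implies

$$W(s)^p\le p\bar W^{p-1}\,\mathbb Er+\gamma\,\mathbb E[W(s')^p].$$

At terminal states, $b^p\le p\bar W^{p-1}b$. Iterating gives $W^p\le p\bar W^{p-1}V$. At a state where $W=\bar W$, this shows $\bar W\le p$. Hence

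$$V\ge(W/p)^p\ge W-(p-1),$$

where the last step uses $y^p\ge1+p(y-1)$. ∎

### A.2 Proof of Lemma 1(b)

Let $m$ violate (3), and let $k$ be the size of its support. Put $\Lambda=\mathbb E[Z^{1/\theta}]$ and $B=\max\{1,\mathbb EZ\}$. Then

$$(\Lambda/B)^{p-1}>\gamma.\tag{5}$$

If $B=1$, this is the violation itself, because $(1/\theta-1)(p-1)=1$. If $B>1$, Jensen's inequality gives $\Lambda\ge B^{1/\theta}\ge B$.

**The task.** Take a tree whose nodes are the sequences $x=(m_1,\dots,m_t)$ of values of $m$, for $0\le t\le n$. Each node has its own corridor, of length $\ell(x)=\max\{m_t,1\}$ and with payoff $b(x)$. The root's corridor has length 1.

There are two options, $o_0$ and $o_1$. At a node $x$ of depth $t<n$, option $o_{t\bmod2}$ *descends*: it moves to the child $xm$, with $m$ drawn afresh. The other option *leaves* by the corridor. At depth $n$ both leave. An option arriving at $xm$ terminates exactly when $m=0$.

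A call that descends from $x$ therefore either stops at $x0$ or continues through the corridor of $xm$. Its mean length is $1+\mathbb Em\le L$.

**The payoffs.** Group the leaves by how often each value of $m$ occurs. There are at most $(n+1)^k$ groups. On a group $A$, the product $Z_1\cdots Z_n$ has a constant value $z_A$, and $\sum_A\Pr(A)z_A^{1/\theta}=\Lambda^n$. Fix a group $A$, with $z=z_A$, such that

$$\Pr(A)\,z^{1/\theta}\ge\Lambda^n/(n+1)^k.$$

Let $d=\min_xf(\ell(x))>0$, which does not depend on $n$. Put $c=dB^{-n}$ and $\sigma=2^{-1/n}$. At a leaf, set $w(x)=c\,\mathbf 1\{x\in A\}$ and $b(x)=w(x)/f(\ell(x))$. At the other nodes, working upward, set

$$w(x)=f(1+\mathbb Em)\,\mathbb E\big[w(xm)\mathbf 1\{m=0\}+b(xm)\mathbf 1\{m>0\}\big],\qquad b(x)=\frac{\sigma w(x)}{f(\ell(x))}.$$

Then $\sigma\,\mathbb E[Zw(xm)]\le w(x)\le\mathbb E[Zw(xm)]$. The upper bound gives $w\le cB^n=d$, so all payoffs lie in $[0,1]$. The lower bound gives $w(\text{root})\ge\frac12c\Pr(A)z$.

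**The agent.** By induction from the leaves, the model values descending at $w(x)$ and leaving at $\sigma w(x)$ at each internal node. Thus $W=w$ on the tree. The agent descends at every internal node with $w>0$, and no positive payoff is reachable from a node with $w=0$. It is therefore paid only if it reaches a leaf in $A$, which gives $V(\text{root})\le\gamma^n\Pr(A)\,c/d$.

Since $p=(p-1)/\theta$, at the root we have

$$\frac{W^p}{V}\ge\frac{d}{2^p\gamma^n}\Big(c\Pr(A)z^{1/\theta}\Big)^{p-1}\ge\frac{(d/2)^p}{(n+1)^{k(p-1)}}\left(\frac{(\Lambda/B)^{p-1}}{\gamma}\right)^n.$$

By (5), this tends to infinity with $n$. ∎

### A.3 Proof of Lemma 2

Fix a call of mean length μ, and let $a_t=\Pr(K>t)$. The Markov property and Assumption 1 give $\sum_{t\ge j}a_t\le La_j$. For $z\in(0,1)$, put $A=\sum_{t\ge0}z^ta_t$. Then

$$\mu-A=(1-z)\sum_{j\ge0}z^j\sum_{t>j}a_t\le(1-z)(L-1)A.$$

Since $\mathbb E[z^K]=1-(1-z)A$, it follows that

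$$\mathbb E[z^K]\le1-\frac{\mu}{L+z/(1-z)}.\tag{6}$$

Let $q=1+\alpha$ and $z=\gamma^{q/\alpha}$. The definition of α gives $\lambda=\alpha^2/(L(1-\alpha^2))$, so

$$\frac z{1-z}\le\frac1{\ln(1/z)}=\frac{L(1-\alpha)}\alpha.$$

Then (6) yields $\mathbb E[z^K]\le1-\alpha\mu/L\le f_{\rm hyp}(\mu)^{1/\alpha}$. Hölder's inequality with exponents $q/\alpha$ and $q$ now gives

$$\big(\mathbb E[\gamma^KV^*(S')]\big)^q\le f_{\rm hyp}(\mu)\,\mathbb E[V^*(S')^q].\tag{7}$$

Apply (7) to an option that attains $V^*(s)$. In a goal task, it shows that $U=(V^*)^q$ is at most its own backup under (1). Also $U\le b$ at terminal states. Monotonicity and contraction give $U\le W$.

In a general task, scale so that $\mathrm{VMAX}=1$. Convexity, (7) and the bound $f_{\rm hyp}(\mu)\ge q^{-\alpha}$ give

$$V^*(s)^q\le q\,\mathbb ER+f_{\rm hyp}(\mu)\,\mathbb E[V^*(S')^q]\le f_{\rm hyp}(\mu)\,\mathbb E\big[q^qR+V^*(S')^q\big].$$

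So the same argument applies to $U=(V^*/q)^q$. Hence $W\ge(V^*/q)^q\ge V^*-\alpha$. ∎

### A.4 Proof of Theorem 1 and Remark 1

For $\eta\in(0,1)$, the expression defining Γ is the moment generating function of a centered Bernoulli variable, so it increases strictly in $x\ge0$. For $x>0$ the maximum is attained at $\eta=1/x-1/(e^x-1)$, which lies in $(0,1/2)$. Thus Γ is continuous and strictly increasing, with $\Gamma(0)=1$.

Taking $\eta=1/2$ gives $\Gamma(x)\ge\cosh(x/2)$. The lemma of Hoeffding [1963] states that $\mathbb Ee^{X-\mathbb EX}\le e^{x^2/8}$ for $X\in[0,x]$, so $\Gamma(x)\le e^{x^2/8}$. Hence $L_c$ is well defined, and

$$\sqrt{8/\lambda}\le L_c\le\frac2\lambda\operatorname{arccosh}(e^\lambda)=2+\frac2\lambda\ln\Big(1+\sqrt{1-e^{-2\lambda}}\Big)<2+\sqrt{8/\lambda}.\tag{8}$$

**(a)** Put $x=\lambda L/\theta$ and $X=\lambda m/\theta\in[0,x]$. Under ELM,

$$\mathbb E[Z^{1/\theta}]=\gamma^{1/\theta}\,\mathbb Ee^{X-\mathbb EX}.$$

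Bounding the exponential by its chord on $[0,x]$ gives $\mathbb Ee^{X-\mathbb EX}\le\Gamma(x)$. Equality holds when $m=L$ with the maximizing probability η and $m=0$ otherwise. This $m$ is allowed in (3), since $\eta L\le L/2\le L-1$.

So (3) holds exactly when $\Gamma(\lambda L/\theta)\le1/\gamma$, that is, when $\theta\ge L/L_c$. Lemma 1 gives the bound and its sharpness in terms of $W$.

In the task of A.2, the root's corridor has length 1, so under ELM its true value is $\sigma W(\text{root})$. Therefore $V^*\ge W/2$ at the root, which gives sharpness in terms of $V^*$.

**(b)** Modify Example 1 to have corridors of length $L$ and termination probability $1-\eta$ after crossing, where η attains $\Gamma(\lambda L)$. Crossing has mean length $1+\eta L\le L$.

The corridor has model value $\gamma^L$, and its true value is at least $\gamma^L$ by Jensen's inequality. Since $W\ge\gamma^L$ at both $s_0$ and $s_1$, crossing has model value at least

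$$\gamma^{1+\eta L}\big((1-\eta)\gamma^L+\eta\big)=\gamma^L\cdot\gamma\,\Gamma(\lambda L)>\gamma^L.$$

The agent therefore crosses forever, and $V=0$.

**Remark 1.** The preference for crossing is strict, and $Q$ is continuous in the termination probabilities. So the preference survives a small $\beta_{\min}$.

To add primitive actions, take each corridor to be a path of $\lceil L\rceil$ steps. For noninteger $L$, let its first step skip one state with probability $\lceil L\rceil-L$, so that the mean length is $L$. The primitive actions are crossing and moving along a corridor.

A primitive crossing has model value at most $\gamma W<W$, by symmetry. A primitive step into a corridor has model value $v=\mathbb E[\gamma^K]$, where $K$ is the corridor's duration. For integer $L$ we have $v=\gamma^L$, so the preference is unchanged. For noninteger $L$, move the random skip to the second step when $L>2$ and let $d$ be the model value of a primitive entry; $d$ may then exceed $\gamma^L$ slightly. We therefore assert the statement about primitive actions only for integer $L$, the deterministic case of (b).

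Finally, let $L\ge\sqrt{8/\lambda}+2$ be even and take $\eta=1/2$. By (8), $\gamma\cosh(\lambda L/2)>1$, so crossing is still strictly preferred. All mean lengths are now integers. Each call thus has the same statistics as some fixed-length call, on which MTM and ELM agree. ∎

### A.5 Proof of Theorem 2

We check (3) with $\theta=\alpha$. Since $f_{\rm hyp}^{-1/\alpha}$ is affine and $1+\mathbb Em\le L$,

$$\mathbb E[Z^{1/\alpha}]=\frac{L+\alpha\,\mathbb Em}{L+\alpha(1+\mathbb Em)}\le1-\frac{\alpha}{L(1+\alpha)}\le\exp\Big(-\frac\alpha{L(1+\alpha)}\Big)=\gamma^{1/\alpha-1}.$$

In goal tasks, Lemmas 1 and 2 give $V\ge W^{1/(1-\alpha)}\ge(V^*)^\rho$.

In general tasks, they give

$$V^*-V\le\Big(\alpha+\frac\alpha{1-\alpha}\Big)\mathrm{VMAX}.$$

This is at most $3\alpha\,\mathrm{VMAX}$ if $\alpha\le1/2$. If $\alpha>1/2$, the bound $V^*-V\le3\alpha\,\mathrm{VMAX}$ is trivial. Finally, $\alpha\le\sqrt{\lambda L}$. ∎

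### A.6 Proof of Theorem 3

Write $\varepsilon=\lambda L$. At the start state, two options each take one step and terminate. One enters a *slow* branch and the other a *fast* branch. Inside the branches the options act alike, so interruption has no effect.

Each branch consists of $n$ calls whose lengths are independent copies of a variable $K$ with mean μ. Let $T_n$ be their sum. The slow branch pays 1 if $T_n$ is at least one threshold. The fast branch pays 1 if $T_n$ is at most another. The state records the call number, the progress within the call, and the elapsed time capped above both thresholds. The task is therefore finite.

Under any curve, the model values a branch at $f(1)f(\mu)^n$ times its expected payoff. Every curve thus selects the branch with the larger expected payoff.

**(a)** Let $\eta=L^{-1/2}$. A call takes one step and then, with probability η, waits for a further geometric time of mean $L$. Then $\mu=1+\sqrt L$, and Assumption 1 holds for $L\ge3$. For $x<1$, with $u=L(1-e^{-x/L})$,

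$$\Psi_L(x):=\frac L\mu\ln\mathbb Ee^{xK/L}=\frac x\mu+\frac L\mu\ln\Big(1+\frac{\eta u}{1-u}\Big).$$

Let $J_L$ be the Legendre transform of $x\mapsto\frac L\mu\ln\mathbb Ee^{xK/L}$. Cramér's theorem [Dembo and Zeitouni, 1998, Section 2.2] gives, as $n\to\infty$,

$$-\frac{L}{n\mu}\ln\Pr(T_n\ge n\mu t)\to J_L(t)\qquad\text{for }t>1.$$

The same limit holds for $\Pr(T_n\le n\mu t)$ when $1/\mu<t<1$.

As $L\to\infty$, the function $\Psi_L$ converges to $x/(1-x)$ together with its first two derivatives, uniformly on compact subsets of $(-\infty,1)$. The limit has positive second derivative, and its Legendre transform is $J(t)=(\sqrt t-1)^2$. Since $J_L''(\Psi_L'(x))=1/\Psi_L''(x)$, we have $J_L''/J''\to1$ uniformly on compact subsets of $(0,\infty)$. Both $J_L$ and $J$ vanish with their first derivatives at $t=1$. Integrating twice gives

$$J_L(t)=(1+o(1))(\sqrt t-1)^2,$$

uniformly on such sets.

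Because $\alpha\le\sqrt{C/(1+C)}<1$, for large $L$ the equation $J_L(t)=\alpha^2$ has solutions $t_-<1<t_+$ with

$$\sqrt{t_\pm}=1\pm(1+o(1))\alpha,$$

uniformly over $\varepsilon\in(0,C]$. Give the fast branch the threshold $n\mu t_-$. Give the slow branch the threshold $n\mu t$, where $1<t<t_+$. Then $J_L(t)<J_L(t_-)$, so for large $n$ every curve selects the slow branch. At the start state,

$$V\le\gamma^{n\mu t}\Pr(T_n\ge n\mu t),\qquad V^*\ge\gamma^{1+n\mu t_-}\Pr(T_n\le n\mu t_-).$$

Both values lie in $(0,1)$, and so

$$\liminf_{n\to\infty}\frac{\ln V}{\ln V^*}\ge\frac{J_L(t)+\varepsilon t}{\alpha^2+\varepsilon t_-}.$$

Let $t\uparrow t_+$ and use $\alpha^2/\varepsilon=1-\alpha^2$. The right side tends to

$$1+\frac{t_+-t_-}{1-\alpha^2+t_-}=1+(1+o(1))\frac{4\alpha}{2(1-\alpha)}=1+(1+o(1))(\rho-1).$$

Choose $L_0$ so that the factor $1+o(1)$ exceeds $1-\delta/2$. Then take $t$ close enough to $t_+$ and $n$ large enough.

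**(b)** Let $K$ equal $1$ or $L$ with equal probability, and let $n$ be the least odd integer with $n\ge1/\varepsilon$. Then $n\le3/\varepsilon$. We can write $T_n=n(L+1)/2+(L-1)Y/2$, where $Y$ is a sum of $n$ independent uniform signs.

The slow branch pays if $Y>0$, and the fast branch pays if $Y<0$. Each event has probability $1/2$. The true value of the fast branch exceeds that of the slow branch by

$$\gamma^{1+n(L+1)/2}\;\mathbb E\sinh\Big(\frac{\lambda(L-1)}2|Y|\Big)\ge e^{-3}\cdot\frac\varepsilon4\cdot\sqrt{\frac n3}>\frac{\sqrt\varepsilon}{200}.$$

Here we used $L\ge2$, $\varepsilon\le1$ and $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}$.

Now lower the fast payoff by a small enough amount that the gap still exceeds $\sqrt\varepsilon/200$. Every curve then strictly prefers the slow branch. ∎
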